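# Sequential Monte Carlo with Population MCMC Moves: Worst-Case Errors and a Stability Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

Crossover, differential evolution and ensemble samplers update particles jointly while preserving the $N$-fold product of their target. Crisan and Doucet proposed using moves with this property inside sequential Monte Carlo (SMC) methods. We ask what product invariance guarantees when nothing else is known about the move.

We consider multinomial selection and bounded weights. For a target without atoms, invariance does not guarantee consistency. If an ordinary MCMC step with a uniformly square integrable density comes first, every invariant move gives a mean square error of order $1/N$. When these bounds are uniform in time, we determine the worst asymptotic constant up to a factor logarithmic in time. The norm of a product of one-step operators, which governs the usual variance, is replaced by the product of their norms. For time-homogeneous models whose weights are also bounded below, stability under every move, from every initial population, holds when an entropy contraction coefficient is below one and fails when it is above one. Finally, we give a uniformly stable sampler on eight states which loses its target in $O(\log N)$ iterations once a valid crossover step is added.

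**Keywords:** Crossover, Filtering, Population Markov chain Monte Carlo, Relative entropy, Sequential Monte Carlo, Uniform convergence.

## 1 Introduction

Filtering and sequential Bayesian inference require the approximation of a distribution that changes at every time step. SMC methods follow it with $N$ particles, which are weighted and selected repeatedly. Selection creates duplicates, and the usual remedy is to move each particle with a Markov chain Monte Carlo (MCMC) kernel that preserves the current target $\pi_t$ (Gilks & Berzuini, 2001). For convergence at rate $1/N$ in mean square, invariance is all that this kernel needs.

Many MCMC methods act instead on a whole population and preserve $\pi_t^{\otimes N}$. Examples are crossover (Liang & Wong, 2000), differential evolution (ter Braak, 2006) and the stretch move (Goodman & Weare, 2010). Moves of this type have been used within SMC (Dufays, 2016). Crisan & Doucet (2000, Section 3.2 and Remark 2) allow them in their general algorithm, and suggest that their class of methods has time-uniform error bounds under suitable conditions on the model.

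Later theory does not appear to cover such moves.

- Beskos, Jasra, Kantas & Thiery (2016) treat kernels that depend smoothly on finitely many empirical averages. When each of these kernels preserves the target, the asymptotic variance is that of the limiting non-adaptive algorithm.
- Time-uniform results, from Del Moral & Guionnet (2001) to Del Moral & Gerber (2026), require each iteration to be a small perturbation of the exact recursion. A population move may make a perturbation as large as the error already accumulated.
- For ordinary SMC, the joint law of the particles has been compared with that of an independent sample by Del Moral (2004, Chapter 8), Marion, Mathews & Schmidler (2018) and Karjalainen, Lee, Singh & Vihola (2023).

Our question is how large the error can be over all product invariant moves. For multinomial selection and bounded weights, the answers are as follows.

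- For a target without atoms, the algorithm can converge to any prescribed distribution (Theorem 1). The population version of Crisan and Doucet's convergence theorem therefore needs a further assumption.
- A preceding MCMC step with a uniformly square integrable density is such an assumption. The population move then needs no continuity or mixing, and may consist of any number of sweeps (Theorem 2).
- Under that assumption, we bound the worst asymptotic constant above and below by the same sum of products of operator norms (Theorem 3).
- If moreover the model is time-homogeneous and the weights are bounded below, stability under all moves has a threshold (Theorem 4).
- Strong mixing of the model does not give time-uniform bounds. We show this for all positive finite hidden Markov models (Theorem 5), and in an example with an elementary crossover (Theorem 6).

Several ideas are borrowed. Bounding the entropy of a whole particle system through the variational formula is the relative entropy method; see Jabin & Wang (2018). The successive conditional laws in Lemma 7 are a device of Dupuis & Ellis (1997). The kernel in Theorem 4(ii) is a classical form of the state conversion used in resource theories of thermodynamics (Brandão et al., 2013). The mechanism of Theorem 6, bistability caused by recombination, is known in population genetics (Park & Krug, 2011).

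Section 2 sets out the model and Section 3 the algorithm. Section 4 states the general results, which Section 5 applies. Proofs are collected in the Appendix.

## 2 Problem Statement

We write $(\mu,f)=\int f\,d\mu$ and $\|f\|=\sup|f|$. Test functions are bounded and measurable. A test function is *standardized* under $\pi$ if it has mean 0 and variance 1.

Let $\mathsf E_t$, $t\ge0$, be standard Borel spaces carrying probability measures $\pi_t$, none of which is a point mass. For $t\ge1$ we are given a Markov kernel $\Xi_t$ from $\mathsf E_{t-1}$ to $\mathsf E_t$ and a weight $w_t>0$ such that

$$(\pi_t,f)=(\pi_{t-1}\Xi_t,\,w_tf).$$

The algorithm needs $w_t$ only up to a constant. A point of $\mathsf E_t$ may be a trajectory, the last few states of a trajectory, or a static parameter. Observations are fixed unless stated otherwise.

Relative entropy is denoted by $H(\mu|\pi)$. When $\mu\ll\pi$ it equals $(\pi,\chi(d\mu/d\pi))$, where $\chi(r)=r\log r-r+1$. We use its convexity, its chain rule and the variational formula

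$$H(\mu|\pi)=\sup_{\varphi\ \mathrm{bounded}}\{(\mu,\varphi)-\log(\pi,e^{\varphi})\}.\tag{1}$$

## 3 A Sequential Monte Carlo Method with Population Moves

### 3.1 Algorithm

Let $M_t$ be a Markov kernel on $\mathsf E_t$ with $\pi_tM_t=\pi_t$. A family $K=(K_t^N)_{t,N\ge1}$ of Markov kernels on the spaces $\mathsf E_t^N$ is *admissible* if

$$\pi_t^{\otimes N}K_t^N=\pi_t^{\otimes N}\qquad\text{for all }t,N.$$

Bold letters denote populations, as in $\mathbf x_t=(x_t^{(1)},\dots,x_t^{(N)})$.

At time $t=0$:

**Step 0: Initialization.** Draw $\mathbf x_0\sim\pi_0^{\otimes N}$.

At time $t\ge1$:

**Step 1: Importance sampling.** Draw $\tilde x_t^{(i)}\sim\Xi_t(x_{t-1}^{(i)},\cdot)$ independently. Let $\bar\pi_t^N$ be the probability measure proportional to $\sum_iw_t(\tilde x_t^{(i)})\delta_{\tilde x_t^{(i)}}$.

**Step 2: Selection.** Draw $N$ particles independently from $\bar\pi_t^N$.

**Step 3: Individual move.** Apply $M_t$ independently to each of them, to obtain $\hat{\mathbf x}_t$.

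**Step 4: Population move.** Draw $\mathbf x_t\sim K_t^N(\hat{\mathbf x}_t,\cdot)$, and set $\pi_t^N=N^{-1}\sum_i\delta_{x_t^{(i)}}$.

### 3.2 The two MCMC steps

Either move may be the identity. Compositions of admissible kernels are admissible, so Step 4 covers any number of sweeps of a population sampler.

Conditionally on Step 1 and the past, $\hat{\mathbf x}_t$ is an independent sample from $\nu_t^N=\bar\pi_t^NM_t$. Steps 1 to 3 thus approximate the map $\Phi_t$ defined by

$$Q_tf=\Xi_t(w_tM_tf),\qquad(\Phi_t\mu,f)=\frac{(\mu,Q_tf)}{(\mu,Q_t1)}.$$

Step 4 need not approximate any map on measures, so we study the law of the entire population. Let $\hat P_t^N$ and $P_t^N$ be the laws of $\hat{\mathbf x}_t$ and $\mathbf x_t$. For $f$ defined on $\mathsf E_t$, set

$$H_t^N=H(P_t^N|\pi_t^{\otimes N}),\qquad T_f(\mathbf x)=\frac1{\sqrt N}\sum_{i=1}^N\{f(x^{(i)})-(\pi_t,f)\}.$$

The mean square error is

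$$\mathcal E_t^N(f)=E\big[((\pi_t^N,f)-(\pi_t,f))^2\big]=N^{-1}E\,T_f(\mathbf x_t)^2.$$

## 4 Convergence Study

### 4.1 Bounds for mean square errors

Duplicates distinguish a selected population from an independent sample, and a few Metropolis-Hastings steps do not remove them all.

**Theorem 1.** *Suppose that $\pi_1$ has no atoms. Let $M_1=\Gamma^k$, where $\Gamma$ preserves $\pi_1$, $\int\Gamma(x,\{x\})\pi_1(dx)>0$ and $0\le k=o(\log N)$. For every probability measure $\nu$ on $\mathsf E_1$, there is an admissible $K$ such that $\|P_1^N-\nu^{\otimes N}\|_{\rm tv}\to0$.*

The kernel constructed in the proof has conditionally independent and identically distributed outputs. With $k=0$ it therefore meets the conditions in Section 3.2 and Remark 2 of Crisan & Doucet (2000), including their (20). The proof of their Lemma 4 treats $K_tf$ as a fixed test function. This is correct for individual moves, but the function is random when the kernel depends on the population.

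We impose the following conditions for the rest of Sections 4.1 and 4.2, except in Corollary 1.

**Assumptions.**

**1-A.** *Weights.* $w_t\le b_t<\infty$.

**2-A.** *Individual move.* $M_t(x,dy)=m_t(x,y)\pi_t(dy)$, with $\int(m_t(x,y)-1)^2\pi_t(dy)\le D_t$ for all $x$ and some $0<D_t<\infty$.

Assumption 2-A does not require ergodicity. If $\mathsf E_t$ is finite and $\pi_t$ charges every point, it holds for every $M_t$, including the identity, with $D_t=1/\min\pi_t$.

The first two lemmas follow the density of the population through one iteration.

**Lemma 1.** *Suppose that $dP_{t-1}^N/d\pi_{t-1}^{\otimes N}$ exists and has $L^p$ norm at most $C$, for some $p>1$. Then $d\hat P_t^N/d\pi_t^{\otimes N}$ has $L^{p'}$ norm at most $C'$, where $p'>1$ and $C'$ depend only on $p,C,b_t,D_t$.*

**Lemma 2.** *Step 4 increases neither the $L^p$ norm of the density nor the relative entropy with respect to $\pi_t^{\otimes N}$.*

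Together they transfer exponential inequalities from independent samples to the algorithm.

**Theorem 2.** *There are positive constants $C_t,\gamma_t,c_t$, depending only on $(b_s,D_s)_{s\le t}$, such that for every admissible $K$, every $N$ and every measurable $A\subset\mathsf E_t^N$,*

$$P_t^N(A)\le C_t\,\pi_t^{\otimes N}(A)^{\gamma_t}.$$

*Consequently, for every test function $f$, we have $\mathcal E_t^N(f)\le c_t\|f\|^2/N$, and $(\pi_t^N,f)\to(\pi_t,f)$ almost surely.*

The order $\log N$ in Theorem 1 cannot be improved.

**Corollary 1.** *Assume 1-A. Let $M_s=\Gamma_s^k$, where $\Gamma_s(x,dy)=r_s(x)\delta_x(dy)+q_s(x,y)\pi_s(dy)$ preserves $\pi_s$, $q_s$ is bounded and $r_s\le\bar r\in(0,1)$. If $\bar r^k\le N^{-2}$, then $\mathcal E_t^N(f)\le c_t\|f\|^2/N$ for every admissible $K$, with $c_t$ independent of $N$, $k$ and $K$.*

### 4.2 The worst asymptotic constant

For a test function with positive variance, define

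$$V_t(f)=\sup_{K\ \mathrm{admissible}}\ \limsup_{N\to\infty}\frac{N\,\mathcal E_t^N(f)}{\mathrm{var}_{\pi_t}(f)}.$$

Define also

$$a_t=\sup\{\mathrm{var}_{\pi_{t-1}}(Q_tf):f\text{ standardized under }\pi_t\},\qquad S_t=\sum_{s=0}^t\ \prod_{j=s+1}^ta_j .$$

Thus $a_t$ is the squared $L^2$ norm of $Q_t$ on centred functions. Terms $o(1)$ refer to $N\to\infty$ with $t$ fixed.

The next two lemmas bound the error by the entropy, and the entropy by its previous value.

**Lemma 3.** *Let $\phi$ be a bounded measurable map from $\mathsf E_t$ to a separable Hilbert space. Suppose that its covariance operator under $\pi_t$ has norm $a$ and trace $\tau$. For $\varepsilon>0$,*

$$E|T_\phi(\mathbf x_t)|^2\le(1+\varepsilon)\{2aH_t^N+\tau\log(1+1/\varepsilon)\}+o(1).$$

**Lemma 4.** *For $0<\varepsilon\le1/2$,*

$$2H_t^N\le(1+\varepsilon)\{2a_tH_{t-1}^N+b_tD_t\log(1+1/\varepsilon)\}+o(1).$$

Conversely, Step 4 can turn the current error into the direction that the next iteration amplifies most.

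**Lemma 5.** *If $f$ is standardized under $\pi_t$, then*

$$E\,T_f(\hat{\mathbf x}_t)^2\ge1+E\,T_{Q_tf}(\mathbf x_{t-1})^2-o(1).$$

**Lemma 6.** *Let $f$ and $u$ be standardized under $\pi_t$. There are admissible kernels $K_t^N$ such that, whatever admissible moves were made earlier,*

$$E\big[(T_u(\mathbf x_t)-T_f(\hat{\mathbf x}_t))^2\big]\to0.$$

*If $f$ and $u$ have conditional mean zero given a finite-valued function $\alpha$, these kernels can be chosen to preserve the value of $\alpha$ at every particle.*

Lemmas 3 to 6 give the main result.

**Theorem 3.** *Under 1-A and 2-A, for every $t\ge1$ and every test function with positive variance,*

$$S_t\ \le\ V_t(f)\ \le\ e\,\Big(1+\max_{s\le t}b_sD_s\Big)\log(t+2)\,S_t.$$

*If $\sup_sb_sD_s<\infty$, and either $\sup_sa_s<1$ or $\inf_sa_s>1$, then $V_t(f)\le CS_t$ with $C$ independent of $t$ and $f$.*

Without Step 4, the asymptotic variance for a centred $f$ is $\sum_s\mathrm{var}_{\pi_s}(Q_{s+1}\cdots Q_tf)$, up to a factor depending on the weight bounds (Chopin, 2004; Del Moral, 2004). Decay of the products $Q_{s+1}\cdots Q_t$ then keeps it bounded, and one-step $L^2$ contraction, as used by Schweizer (2012), is merely a sufficient condition. With population moves it becomes necessary. For a time-homogeneous model, $V_t(f)$ is bounded if $a<1$, lies between multiples of $t$ and $t\log(t+2)$ if $a=1$, and has exact order $a^t$ if $a>1$.

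### 4.3 Uniform convergence

Theorem 3 lets $N$ tend to infinity first. For bounds valid at all $N$ and $t$, large errors matter as well, and the relevant coefficient is

$$\theta_t=\sup\left\{\frac{H(\Phi_t\mu|\pi_t)}{H(\mu|\pi_{t-1})}:\ 0<H(\mu|\pi_{t-1})<\infty\right\}.$$

**Assumptions.**

**1-B.** *Weights.* $1/b\le w_t\le b$ for all $t$.

**2-B.** *Individual move.* Assumption 2-A holds with $D_t=D$ for all $t$.

**Lemma 7.** *Under 1-B and 2-B, for each $\varepsilon>0$ there is $C=C(\varepsilon,b,D)$ with the following property. For every $N$, every admissible $K$ and every law of $\mathbf x_0$, if $H_{t-1}^N<\infty$ then*

$$H_t^N\le(1+\varepsilon)\theta_tH_{t-1}^N+C.$$

**Theorem 4.** *Assume 1-B and 2-B.*

*(i) Suppose that $\sup_t\theta_t<\lambda<1$. There is $c$ such that, for every admissible $K$, every law of $\mathbf x_0$ and all $N,t\ge1$,*

$$\mathcal E_t^N(f)\le c\,\|f\|^2\,(N^{-1}+\lambda^t).$$

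*The term $\lambda^t$ can be omitted if $\mathbf x_0\sim\pi_0^{\otimes N}$.*

*(ii) Suppose that $\mathsf E_t,\Xi_t,w_t,M_t$ and $\pi_t=\pi$ do not depend on $t$, and that $\theta>1$. There are $\mu\ne\pi$, $c>0$ and an admissible $K$ such that, when $\mathbf x_0\sim\mu^{\otimes N}$, every test function satisfies*

$$\max_{t\le e^{cN}}E\big[((\pi_t^N,f)-(\mu,f))^2\big]\to0 .$$

**Remark 1.** Under 1-B and 2-B, let $M_t=\Gamma_t^k$, where $\Gamma_t$ preserves $\pi_t$ and $\Gamma_t(x,\cdot)\ge\delta\pi_t$ for some $\delta>0$. The kernel $\Xi_t$ does not increase relative entropy. Reweighting multiplies it by at most $b^2$, by the comparison argument of Holley & Stroock (1987). Each use of $\Gamma_t$ multiplies it by at most $1-\delta$, by convexity. Hence $\theta_t\le b^2(1-\delta)^k$, and a number of individual moves independent of $N$ and $t$ makes every population move safe.

## 5 Applications

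### 5.1 Fixed-lag moves in hidden Markov models

Consider a hidden Markov model $(X_t,Y_t)$ with finitely many states, at least two, and finitely many observation values. All initial, transition and emission probabilities are positive. Fix a lag $L\ge3$, start the signal at time $-L$, and observe it from time 1.

Let $\pi_t$ be the posterior law of $X_{t-L:t}$. We use the bootstrap filter: $\Xi_t$ drops the oldest state and appends a draw from the signal transition, $w_t$ is proportional to the likelihood of $y_t$, and $M_t$ is the identity. Without Step 4, the error is $O(1/N)$ uniformly in time (Del Moral & Guionnet, 2001; Del Moral, 2004).

A *fixed-lag family* is an admissible family that leaves the coordinate $x_{t-L}$ of every particle unchanged. By the Markov property, it also preserves the $N$-fold posterior of the whole trajectory. Put

$$\ell_t(z)=\frac{\Pr(Y_t=y_t\mid X_{t-1}=z)}{\Pr(Y_t=y_t\mid Y_{1:t-1}=y_{1:t-1})},\qquad\ell_t=\max_z\ell_t(z).$$

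**Theorem 5.** *In both parts below, $C$ depends only on the model and on $L$, and $t\ge1$.*

*(i) Suppose that $z\mapsto\Pr(Y_t=y\mid X_{t-1}=z)$ is non-constant for each $y$, and fix an observation record. Then $\inf_t\ell_t>1$, and every fixed-lag family satisfies*

$$\limsup_NN\mathcal E_t^N(f)\le C\|f\|^2\,\ell_1\cdots\ell_t .$$

*There are a fixed-lag family and uniformly bounded test functions $u_t$ for which $\liminf_NN\mathcal E_t^N(u_t)\ge\ell_1\cdots\ell_t$ for all $t$. This family uses $y_{t+1}$ at time $t$.*

*(ii) Suppose instead that the observations are drawn from the model, that $K_t^N$ and the test function may depend on them only through $y_{1:t}$, and that $\mathcal E_t^N$ is averaged over them. For $\|f\|\le1$, every fixed-lag family satisfies*

$$\limsup_NN\mathcal E_t^N(f)\le C\,t\log(t+2).$$

*There are such a family and uniformly bounded test functions $u_t$ for which $\liminf_NN\mathcal E_t^N(u_t)\ge t+1$ for all $t$.*

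Thus no model in this class, however fast it mixes, has a time-uniform $O(1/N)$ bound valid for all fixed-lag population moves.

### 5.2 A crossover move

The moves used in the lower bounds so far were designed to do harm. A standard move can also do it.

Let $\mathsf E_t=\{-1,1\}^3$, and let $\sigma(x)$ be the sign of $x_1+x_2+x_3$. Put $g(x)=9$ if $x_1=x_2=x_3$, and $g(x)=1$ otherwise. Let $\pi_t$ be uniform for even $t$ and proportional to $g$ for odd $t$. This is a three-spin Ising model alternating between two temperatures. Take $\Xi_t$ to be the identity, $w_t=\pi_t/\pi_{t-1}$ and

$$M_t(x,\cdot)=\kappa\,\pi_t(\cdot\mid\sigma=\sigma(x))+(1-\kappa)\pi_t,\qquad 2/\sqrt5<\kappa<1.$$

Let $N$ be even. The crossover exchanges the first coordinates of particles $2i-1$ and $2i$, for all $i$, at each even time. It does nothing at odd times. It is admissible because it permutes a set carrying the uniform law.

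**Theorem 6.** *Without the crossover, $\sup_t\mathcal E_t^N(f)\le c\|f\|^2/N$. With it, there is $C$ such that, for $f(x)=x_1$ and any even times $t_N\ge C\log N$,*

$$\lim_{N\to\infty}\mathcal E_{t_N}^N(f)=\frac{15\kappa^2-12}{16}>0 .$$

## 6 Discussion

A product invariant move cannot increase the relative entropy of the population, but it can change which estimates that entropy affects. This explains both the general $O(1/N)$ bound and the loss of stability. Mixing of the model removes an error over several iterations, whereas a population move can redirect the error at every iteration. Guarantees valid for all moves must therefore rest on one-step coefficients.

The results are restricted to multinomial selection. Assumption 2-A fails for continuous trajectories of which only a recent part is refreshed. Theorem 4 does not decide the case $\theta=1$. Nor do we decide whether an exactly initialized algorithm has an $O(1/N)$ bound uniform in both $N$ and $t$ when $a<1\le\theta$. Finally, a particular population move may behave much better than the worst case.

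## A Proofs of Lemmas and Theorems

**Proof of Theorem 1.** Let $K_1^N(\mathbf x,\cdot)$ be $\nu^{\otimes N}$ if two particles of $\mathbf x$ coincide, and $\pi_1^{\otimes N}$ otherwise. This is admissible, since ties have $\pi_1^{\otimes N}$-measure zero. We show that $\hat{\mathbf x}_1$ contains a tie with probability tending to one.

Choose $\delta\in(0,1)$ such that the set $\{x:w_1(x)\ge2\delta,\ \Gamma(x,\{x\})\ge\delta\}$ has $\pi_0\Xi_1$-measure greater than $\delta$. With probability tending to one, $n=\lceil\delta N\rceil$ distinct points $\tilde x_1^{(i)}$ lie in this set and $\sum_iw_1(\tilde x_1^{(i)})\le2N$. Each of these points then has $\nu_1^N$-mass at least $\delta^{k+1}/N$.

Hence $\nu_1^N$ is a mixture giving weight $\delta^{k+2}=N^{-o(1)}$ to the uniform law on these $n$ points. With probability tending to one, at least $m=\lceil N^{3/4}\rceil$ draws come from this component. The probability that $m$ such draws are distinct is at most $\exp\{-m(m-1)/(2n)\}\to0$. ■

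*Notation for one iteration.* We omit the index $t$ where possible, and write $|\cdot|_2$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L^2(\pi_t)$. Put $\psi(x)=m(x,\cdot)-1$ and

$$U=\frac1N\sum_iw(\tilde x^{(i)})\psi(\tilde x^{(i)}),\qquad Z=\frac1N\sum_iw(\tilde x^{(i)}),\qquad v=\frac UZ=\frac{d\nu_t^N}{d\pi_t}-1 .$$

Since $|v|_2\le\sqrt D$ and $v=U+(1-Z)v$,

$$|v|_2\le R:=|U|_2+\sqrt D\,|1-Z|.$$

The symbols $P^\circ$ and $E^\circ$ refer to the same iteration started from $\mathbf x_{t-1}\sim\pi_{t-1}^{\otimes N}$.

**Proof of Lemma 1.** Under $P^\circ$ the $\tilde x^{(i)}$ are independent with law $\pi_{t-1}\Xi_t$. We have $E^\circ Z=1$, and $E^\circ U=(\pi_t,\psi)=0$ by invariance. Thus $E^\circ R\le2b\sqrt{D/N}$. Changing one $\tilde x^{(i)}$ changes $R$ by at most $3b\sqrt D/N$, so the bounded differences inequality gives

$$P^\circ(\sqrt NR>2b\sqrt D+s)\le\exp\{-2s^2/(9b^2D)\}.$$

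Consequently there is $\gamma=\gamma(b,D)>0$ such that

$$E^\circ e^{\gamma NR^2}\le2.\tag{2}$$

The density of $\hat P_t^N$ is $\hat\Lambda=E[(1+v)^{\otimes N}]$. For $0<\varepsilon\le1$, Jensen's inequality gives

$$(\pi_t,(1+v)^{1+\varepsilon})=(\nu_t^N,(1+v)^\varepsilon)\le(1+|v|_2^2)^\varepsilon .$$

Take $q=p/(p-1)$ and $\varepsilon=\min(1,\gamma/q)$. By the inequalities of Jensen and Hölder,

$$(\pi_t^{\otimes N},\hat\Lambda^{1+\varepsilon})\le E\,e^{\varepsilon NR^2}\le C\,(E^\circ e^{q\varepsilon NR^2})^{1/q}\le2C.\qquad■$$

**Proof of Lemma 2.** Let $\mathbf X\sim\pi_t^{\otimes N}$ and $\mathbf X'\sim K_t^N(\mathbf X,\cdot)$. Then $\mathbf X'\sim\pi_t^{\otimes N}$, and $P_t^N$ has density $E[\hat\Lambda(\mathbf X)\mid\mathbf X'=\cdot\,]$. Both claims follow from Jensen's inequality. ■

**Proof of Theorem 2.** The density at time 0 equals one. By Lemmas 1 and 2 and induction, the densities of $\hat P_t^N$ and $P_t^N$ are bounded in some $L^{p_t}$, $p_t>1$, uniformly in $N$ and $K$. Hölder's inequality gives the first claim with $\gamma_t=1-1/p_t$. Hoeffding's inequality then yields

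$$\Pr\big(|(\pi_t^N,f)-(\pi_t,f)|>s\|f\|\big)\le2C_te^{-\gamma_tNs^2/2}.$$

Integration and the Borel-Cantelli lemma give the other claims. ■

The same use of Hölder's inequality proves a fact needed below.

**(T)** Let $\Delta_N$ be a function of a population $\mathbf x_s$ or $\hat{\mathbf x}_s$ and of the variables generated after it. Suppose that, when this population is given the law $\pi_s^{\otimes N}$, each moment of $\Delta_N$ is bounded in $N$. Then the same holds in the actual algorithm. If also $\Delta_N\to0$ in probability under that replacement, then $E|\Delta_N|^r\to0$ for every $r\ge1$ in the actual algorithm.

**Proof of Corollary 1.** Decompose $\Gamma^k$ according to the first use of $q$. This gives $\Gamma^k(x,dy)=r(x)^k\delta_x(dy)+d(x,y)\pi(dy)$ with $d\le\|q\|/(1-\bar r)$, because an invariant kernel preserves upper bounds on densities. Invariance also gives $\int\pi(dx)d(x,y)=1-r(y)^k$ almost everywhere.

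Put $\eta=\bar r^k$ and $r'=1-(1-\eta)(1-r^k)$, so that $\eta\le r'\le\min(2\eta,1)$. Then

$$m'(x,y)=(1-\eta)d(x,y)+\frac{r'(x)r'(y)}{(\pi,r')}$$

is the density of an invariant Markov kernel. It is bounded by $\|q\|/(1-\bar r)+2$, and from any point this kernel can be coupled with $\Gamma^k$ with failure probability at most $2\eta$. The two algorithms therefore agree up to time $t$, except with probability $2tN\eta\le2t/N$. Apply Theorem 2 to the modified one. ■

**Proof of Lemma 3.** If $a=0$ then $T_\phi(\mathbf x_t)=0$ almost surely. Otherwise put $\beta=(1+\varepsilon)a$, and let $\lambda_j\le a$ be the eigenvalues of the covariance operator. By (1), for every $n$,

$$E\big[|T_\phi(\mathbf x_t)|^2\wedge n\big]\le2\beta H_t^N+2\beta\log\Big(\pi_t^{\otimes N},\exp\frac{|T_\phi|^2\wedge n}{2\beta}\Big).$$

By the central limit theorem in Hilbert space, the last term converges as $N\to\infty$. Its limit is at most the untruncated Gaussian value

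$$-\beta\sum_j\log(1-\lambda_j/\beta)\le\beta\sum_j\frac{\lambda_j}a\log(1+1/\varepsilon)=(1+\varepsilon)\tau\log(1+1/\varepsilon),$$

where we used convexity on $[0,a]$. By (T), $E|T_\phi(\mathbf x_t)|^4$ is bounded in $N$. The truncation therefore costs $O(1/n)$ uniformly in $N$. Let $n\to\infty$. ■

**Proof of Lemma 4.** Lemma 2 and convexity give

$$H_t^N\le N\,E\,H(\nu_t^N|\pi_t).\tag{3}$$

For $s\ge-1$ we have $2\chi(1+s)\le s^2+s^2(|s|\wedge1)$. For $s\ge0$ this follows from $\chi''\le1$ on $[1,\infty)$, and for $s<0$ from the series $\chi(1+s)=\sum_{n\ge2}|s|^n/(n(n-1))$. Hence $2NH(\nu_t^N|\pi_t)\le N|U|_2^2+\Delta_N$, where

$$\Delta_N=N(|v|_2^2-|U|_2^2)+N\big(\pi_t,v^2(|v|\wedge1)\big).$$

Under $P^\circ$, $\sqrt NU$ converges in law in $L^2(\pi_t)$ and $Z\to1$. So the first term tends to zero in probability, and $\sqrt Nv$ is tight in $L^2(\pi_t)$. The continuous functionals $h\mapsto(\pi_t,h^2(N^{-1/2}|h|\wedge1))$ decrease to zero, hence do so uniformly on compact sets. The second term thus also tends to zero in probability. As $|\Delta_N|\le2NR^2$, (2) and (T) give $E|\Delta_N|\to0$.

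Put $\phi=\Xi(w\psi)$, a bounded map from $\mathsf E_{t-1}$ to $L^2(\pi_t)$. It has mean zero under $\pi_{t-1}$, and $\langle\phi,f\rangle=Q_t(f-(\pi_t,f))$. Its covariance operator therefore has norm $a_t$. Its trace satisfies

$$\tau=(\pi_{t-1},|\phi|_2^2)\le(\pi_{t-1}\Xi,w^2|\psi|_2^2)\le bD.$$

Conditional independence in Step 1 gives

$$E[N|U|_2^2\mid\mathbf x_{t-1}]=|T_\phi(\mathbf x_{t-1})|_2^2+\big(\pi_{t-1}^N,\ \Xi(w^2|\psi|_2^2)-|\phi|_2^2\big).$$

Applying Theorem 2 to the last term, we obtain

$$2H_t^N\le E|T_\phi(\mathbf x_{t-1})|_2^2+bD-\tau+o(1).\tag{4}$$

Lemma 3 finishes the proof, because $\log(1+1/\varepsilon)\ge1$. ■

**Proof of Lemma 5.** Conditioning on Step 1 gives

$$E\,T_f(\hat{\mathbf x}_t)^2=E\,\mathrm{var}_{\nu_t^N}(f)+E\,N\langle v,f\rangle^2.$$

By (2) and (T), the first term tends to 1 and the second equals $E\,N\langle U,f\rangle^2+o(1)$. Finally, $E[\sqrt N\langle U,f\rangle\mid\mathbf x_{t-1}]=T_{Q_tf}(\mathbf x_{t-1})$, and Jensen's inequality applies. ■

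**Proof of Lemma 6.** Take $\alpha$ constant if none is given. Draw independent labels $\alpha_1,\alpha_2,\dots$ from the law of $\alpha$ under $\pi_t$, and put $\Pi_N=\bigotimes_{i\le N}\pi_t(\cdot\mid\alpha=\alpha_i)$.

Given the labels, construct $\mathbf X$ and $\mathbf X'$, each with law $\Pi_N$, as follows. Evaluate the quantile functions of $T_f$ and $T_u$ under $\Pi_N$ at one uniform variable. Draw $\mathbf X$ conditionally on $T_f$ taking the first value, and $\mathbf X'$ conditionally on $T_u$ taking the second.

Both populations have unconditional law $\pi_t^{\otimes N}$. The conditional law $K_t^N$ of $\mathbf X'$ given $\mathbf X$ is therefore admissible, and it preserves the labels.

Under $\Pi_N$, both $T_f$ and $T_u$ are normalized sums of bounded, centred, independent terms. For almost every label sequence their variances tend to one, so both laws converge to the standard normal law. Their quantile functions have the same limit, whence $T_u(\mathbf X')-T_f(\mathbf X)\to0$ in probability. Its moments are bounded by Hoeffding's inequality. Apply (T) to $\hat{\mathbf x}_t$. ■

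**Proof of Theorem 3.** We may assume that $f$ is standardized. Since $H_0^N=0$, Lemma 4 with $\varepsilon_s$ at time $s$ gives

$$\limsup_N2H_t^N\le\sum_{s=1}^tb_sD_s\log(1+1/\varepsilon_s)\prod_{j=s}^t(1+\varepsilon_j)\prod_{j=s+1}^ta_j .$$

Now apply Lemma 3 with $\phi=f$, so that $a=\tau=1$. Taking every $\varepsilon$ equal to $1/(t+1)$ proves the upper bound, since $(1+\varepsilon)^{t+1}\le e$ and $S_t\ge1$.

Suppose next that $b_sD_s$ is bounded. If $\sup a_s<1$, a small constant $\varepsilon$ makes the sum bounded. If $\inf a_s>1$, the choice $\varepsilon_s=(s+1)^{-2}$ makes it $O(a_1\cdots a_t)$. In both cases Lemma 3 with $\varepsilon=1$ gives $V_t(f)\le CS_t$.

For the lower bound, let $f_s$ and $u_s$ be standardized under $\pi_s$, with $Q_sf_s=\sqrt{a_s'}\,u_{s-1}$ almost everywhere. At time $s$ use the kernel of Lemma 6 for the pair $(f_s,u_s)$. Put $e_s=\liminf_NE\,T_{u_s}(\mathbf x_s)^2$. Then $e_0=1$, and Lemmas 5 and 6 give $e_s\ge1+a_s'e_{s-1}$. Thus

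$$\liminf_NN\mathcal E_t^N(u_t)\ge\sum_{s=0}^t\prod_{j=s+1}^ta_j'.\tag{5}$$

Choose $f_1,\dots,f_t$ with $a_s'$ arbitrarily close to $a_s$. This determines $u_{s-1}$ when $a_s'>0$; otherwise any standardized function will do. Taking $u_t=f$ completes the proof. ■

**Proof of Lemma 7.** We first show that there is $C_\varepsilon$ with

$$\chi(r)\le(1+\varepsilon)\chi(s)+C_\varepsilon(r-s)^2\qquad(r,s\ge0).\tag{6}$$

For $0<\delta<1$, the function $h(r)=\sqrt{\chi(r\vee\delta)}$ is Lipschitz, with constant $L_\delta$ say. It satisfies $h\le\sqrt\chi\le h/\sqrt{\chi(\delta)}$. Hence

$$\sqrt{\chi(r)}\le\frac{\sqrt{\chi(s)}+L_\delta|r-s|}{\sqrt{\chi(\delta)}}.$$

Since $\chi(\delta)\to1$ as $\delta\to0$, squaring gives (6).

Let $\mu_i$ be the conditional law of $x_{t-1}^{(i)}$ given the particles of smaller index, and put $\bar\mu=N^{-1}\sum_i\mu_i$. Convexity and the chain rule give

$$N\,E\,H(\bar\mu|\pi_{t-1})\le H_{t-1}^N.$$

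Put $U'=(\bar\mu\Xi,w\psi)$, $Z'=(\bar\mu\Xi,w)\ge1/b$ and $v'=U'/Z'$. Then $1+v'$ is the density of $\Phi_t\bar\mu$.

Given $(x_{t-1}^{(j)},\tilde x_t^{(j)})_{j<i}$, the point $\tilde x_t^{(i)}$ has law $\mu_i\Xi$. Thus $U-U'$ and $Z-Z'$ are averages of martingale differences, and

$$E|U-U'|_2^2\le b^2D/N,\qquad E(Z-Z')^2\le b^2/N.$$

From $v-v'=\{U-U'+(Z'-Z)v\}/Z'$ we get $E|v-v'|_2^2\le4b^4D/N$. By (3) and (6),

$$H_t^N\le(1+\varepsilon)N\,E\,H(\Phi_t\bar\mu|\pi_t)+4C_\varepsilon b^4D\le(1+\varepsilon)\theta_tH_{t-1}^N+4C_\varepsilon b^4D.\qquad■$$

**Proof of Theorem 4.** (i) By (3) and $\chi(r)\le(r-1)^2$, we have $H_1^N\le ND$ for every initial law. Lemma 7 with small $\varepsilon$ gives

$$H_t^N\le\lambda^{t-1}ND+C/(1-\lambda).$$

The first term can be omitted when $H_0^N=0$. Under $\pi_t^{\otimes N}$, $T_f$ is sub-Gaussian with variance parameter $\|f\|^2$, so $\exp\{T_f^2/(4\|f\|^2)\}$ has mean at most $\sqrt2$. Formula (1) gives $N\mathcal E_t^N(f)\le4\|f\|^2(H_t^N+1)$, as required.

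(ii) Choose $\mu$, $r'$ and $r$ with $0<H(\mu|\pi)<r'<r<H(\Phi\mu|\pi)$. By (1) there is a bounded $\varphi$ with $(\pi,e^\varphi)=1$ and $(\Phi\mu,\varphi)>r$. By Markov's inequality, the set $A=\{\sum_i\varphi(x^{(i)})\ge Nr\}$ has probability $\eta:=\pi^{\otimes N}(A)\le e^{-Nr}$.

Let $G$ be $\mu^{\otimes N}$ conditioned on $\{d\mu^{\otimes N}/d\pi^{\otimes N}\le e^{Nr'}\}$. The $\mu^{\otimes N}$-probability of this event tends to one by the law of large numbers. For large $N$, therefore, $G\le2\mu^{\otimes N}$ and $\eta G\le\pi^{\otimes N}$. Define

$$K^N(\mathbf x,\cdot)=\begin{cases}G,&\mathbf x\in A,\\(\pi^{\otimes N}-\eta G)/(1-\eta),&\mathbf x\notin A.\end{cases}$$

This kernel is admissible. For the remaining values of $N$ take the identity.

Suppose that $\mathbf x_{t-1}\sim\mu^{\otimes N}$. Apply Hoeffding's inequality to the numerator and denominator of $(\nu_t^N,\varphi)$, and then to the draws from $\nu_t^N$. This gives $\Pr(\hat{\mathbf x}_t\notin A)\le6e^{-2cN}$ for some $c>0$. If $\mathbf x_{t-1}\sim G$, the probability is at most twice this bound.

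Whenever $\hat{\mathbf x}_t\in A$, the next population is a fresh draw from $G$. So, for $t\ge1$, $\mathbf x_t$ can be coupled with a draw from $G$ with failure probability at most $12te^{-2cN}$. Under $G$, the empirical mean of $f$ has mean square distance at most $2\|f\|^2/N$ from $(\mu,f)$. The claim follows. ■

**Proof of Theorem 5.** By positivity, $w_t$ is bounded above and $\min\pi_t$ is bounded below, uniformly in $t$ and in the record. Thus 1-A and 2-A hold with constants $b,D$, and standardized functions are uniformly bounded.

We have $Q_t1=\ell_t(x_{t-1})$. The Cauchy-Schwarz inequality $(Q_tf)^2\le Q_t1\cdot Q_t(f^2)$ gives $a_t\le\ell_t$.

For any states $z_1,z_2,\dots$, let $f_t$ be the positive multiple of

$$\mathbf 1\{x_{t-1}=z_t\}\big[\mathbf 1\{x_{t-2}=z_t\}-\pi_t(X_{t-2}=z_t\mid x_{t-3},x_{t-1})\big]$$

that is standardized under $\pi_t$. It does not involve $x_t$, so $Q_tf_t=\ell_t(z_t)f_t$ and $1=(\pi_t,f_t^2)=\ell_t(z_t)(\pi_{t-1},f_t^2)$. Hence

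$$Q_tf_t=\sqrt{\ell_t(z_t)}\,u_{t-1},$$

with $u_{t-1}$ standardized under $\pi_{t-1}$. In particular $a_t=\ell_t$.

The conditional law of $X_{t-2}$ given all other coordinates is the same under $\pi_t$ and $\pi_{t-1}$, and depends only on its two neighbours. Since $L\ge3$, both $f_t$ and $u_t$ have conditional mean zero given $x_{t-L}$ under $\pi_t$. Lemma 6 with $\alpha=x_{t-L}$ therefore produces a fixed-lag family, for which (5) holds at every $t$ with $a_j'=\ell_j(z_j)$.

(i) The filter is uniformly positive, and there are finitely many functions $\Pr(Y_t=y\mid X_{t-1}=\cdot)$, none of them constant. Hence $\ell_t$ is bounded below by a constant greater than one, and $S_t\le C\ell_1\cdots\ell_t$. Theorem 3 gives the upper bound. For the lower bound, let $z_t$ maximize $\ell_t(\cdot)$.

(ii) For the lower bound take $z_t=z$ for all $t$. Then $f_t$, $u_t$ and $K_t^N$ depend only on $y_{1:t}$. Each $\ell_t(z)$ has conditional mean one given $y_{1:t-1}$, so the right side of (5) has mean $t+1$.

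For the upper bound, fix $y_{1:t-1}$, which determines $P_{t-1}^N$. Let $p(y)$ be the predictive probability of $Y_t=y$, and let $Q_y,\phi_y,\pi_y$ be the corresponding objects at time $t$. Averaging (4) over $y$ gives the same inequality with $\phi=\bigoplus_y\sqrt{p(y)}\,\phi_y$.

For functions $f_y$ centred under $\pi_y$, the Cauchy-Schwarz inequality gives

$$\Big(\sum_y\sqrt{p(y)}\,Q_yf_y\Big)^2\le\Big(\sum_yp(y)Q_y1\Big)\sum_yQ_y(f_y^2)=\sum_yQ_y(f_y^2).$$

The right side has $\pi_{t-1}$-integral $\sum_y(\pi_y,f_y^2)$. So the covariance operator of $\phi$ has norm at most one.

By Lemma 3, the entropies averaged over the finitely many records satisfy Lemma 4 with $a_t$ replaced by 1. The first paragraph of the proof of Theorem 3 now gives the bound $Ct\log(t+2)$. ■

**Proof of Theorem 6.** We have $m_t(x,y)=1+\kappa\sigma(x)\sigma(y)$. Hence $\nu_t^N=(1+\zeta_t\sigma)\pi_t$, where $\zeta_t=\kappa(\bar\pi_t^N,\sigma)$.

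Given $\zeta_t$, the variable $\zeta_{t+1}$ is a ratio of two averages over $N/2$ independent, identically distributed pairs of particles. The summands are bounded and the denominator is bounded below. So $\zeta_{t+1}$ differs from the ratio of the conditional means by $O(N^{-1/2})$ in conditional $L^2$, uniformly in $\zeta_t$.

If there is no crossover at time $t$, that ratio is $\kappa\zeta_t$. Without any crossover, therefore, $\sup_tE\zeta_t^2=O(1/N)$, which proves the first claim.

Now let $t\ge2$ be even and $\zeta_t=z$. After the crossover each particle has law

$$\tfrac18\big(1+\tfrac z2x_1\big)\big(1+\tfrac z2(x_2+x_3)\big).$$

Under this law $g$ has mean $3+z^2$ and $g\sigma$ has mean $15z/4$. The Markov chain $\xi_n=\zeta_{2n}$ thus satisfies

$$E[(\xi_{n+1}-F(\xi_n))^2\mid\xi_n]\le\frac{C_1}N,\qquad F(z)=\frac{15\kappa^2z}{12+4z^2}.\tag{7}$$

The map $F$ is odd and increasing on $[-1,1]$, with $F'(0)=5\kappa^2/4>1$. Its positive fixed point satisfies $z_*^2=(15\kappa^2-12)/4$, and its iterates converge to $z_*$ uniformly on compact subsets of $(0,1]$. We follow the chain through three stages, from an arbitrary state.

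*Leaving zero.* Fix $\beta\ge1$. At an even time, $|\zeta_t|\ge\kappa N^{-1}|\sum_i(\sigma/g)(x_{t-1}^{(i)})|$. Given $\zeta_{t-1}$, the summands are bounded, independent and identically distributed. Their variance is bounded below, because each sign has probability at least $(1-\kappa)/2$. By the Berry-Esseen theorem there is $\delta=\delta(\beta)>0$ such that $\Pr(|\xi_{n+1}|\ge\beta/\sqrt N\mid\xi_n)\ge\delta$ for large $N$. This level is reached within $m$ steps, except with probability $(1-\delta)^m$.

*Growth.* Choose $\rho>1$ and $z_0\in(0,z_*)$ with $F(z)\ge\rho^2z$ on $[0,z_0]$. Put

$$r_j=\min(\rho^j\beta/\sqrt N,\ z_0),\qquad J=\lceil\log N/(2\log\rho)\rceil,$$

so that $r_j=z_0$ for $j\ge J$. If $|\xi_n|\ge r_j$, then $|F(\xi_n)|\ge\rho r_{j+1}$. By (7), $|\xi_{n+1}|<r_{j+1}$ then has conditional probability at most $C_1/\{N(\rho-1)^2r_{j+1}^2\}$. Summing over $j$ shows that $|\xi|\ge z_0$ after exactly $m+J$ steps in total, except with probability

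$$(1-\delta)^m+C_2\{\beta^{-2}+(m+J)/N\}.$$

*Settling.* Given $\varepsilon>0$, choose $m'$ such that the $m'$-th iterate of $F$ maps $[z_0,1]$ to within $\varepsilon$ of $z_*$. By (7) and the Lipschitz continuity of $F$, a further $m'$ steps bring $|\xi|$ within $2\varepsilon$ of $z_*$, with probability tending to one.

Take $C>1/\log\rho$, and apply the three stages to the last $m+J+m'$ steps of $\xi$ before time $t_N$. Letting $N\to\infty$, then $m\to\infty$, then $\beta\to\infty$ shows that $|\zeta_{t_N}|\to z_*$ in probability.

The crossover does not change the empirical mean of $x_1$. Given $\zeta_{t_N}$, this mean has expectation $\zeta_{t_N}/2$ and variance at most $1/N$, while its target value is zero. Hence $\mathcal E_{t_N}^N(f)\to z_*^2/4$. ■
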